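# Worst-case Limits of Inner-level Weight Penalties in One-step MAML, and a Randomized Penalty That Passes Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverted regularization adds a negated penalty to the inner loop of MAML during training. Wang et al. proved that the negated L2-Norm lowers a bound on the test error, and suggested that other regularizers behave alike. We determine how much any choice of weight penalty can gain. We study one inner step of size $\alpha\le 1/(3L)$, exact minimization of the training objective, and no outer-level regularizer. We allow every data-independent penalty that obeys the curvature restriction of Wang et al., including every negated convex function.

For quadratic tasks with a common unknown Hessian, bounded noise variance and an optimum of bounded norm, we find the exact best worst-case test error as the dimension grows. The inverted L2-Norm attains it. It is at least half the smaller of two baselines: the worst-case errors of plain MAML and of the zero vector.

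Randomization passes this limit. Consider $L$-smooth, $\mu$-strongly convex losses with gradients bounded by $G$ and a sufficiently small Hessian Lipschitz constant. Suppose that $L/\mu\ge16$, that there are $N\ge144(KL/\mu)^2$ query samples for $K$-shot adaptation, and that the optimum has norm at most $G/\sqrt{\mu LN}$. Then every deterministic penalty in our class has worst-case error $\Omega(G^2/(\mu N))$. An inverted penalty applied in a random fraction of episodes attains $O(G^2/(\sqrt{\mu L}\,N))$, which is optimal among all algorithms.

## 1. Introduction

Meta-learning uses previous tasks to make adaptation from a few samples possible. In MAML [2], the inner-level adapts an initialization to each task, and the outer-level trains the initialization through the loss of the adapted models. Either level can be regularized.

Wang et al. [1] observed that the useful sign of regularization is reversed at the inner-level. For the L2-Norm with coefficient $\delta$, they proved an upper bound on the test error that improves on some interval $[\delta^*,0)$. They proposed the negated L1-Norm and inverted entropy as further choices, and expected their analysis to extend to other regularizers. This leaves two questions. How large can the improvement be? Would a better penalty improve more?

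We answer both questions in the worst case for penalties on the weights. All results concern one inner step with $\alpha L\le1/3$ and exact minimizers of the training objective. The lower bounds on penalties assume no outer-level regularizer and allow any penalty whose curvature is at most $1/(2\alpha)$.

First, we compute the minimax test error over these penalties on quadratic tasks with a common Hessian, in the limit of large dimension (Theorem 1). The inverted L2-Norm is exactly optimal, which supports the choice made in [1]. However, it gains at most a factor of two over the better of plain MAML and not training at all.

Second, we show that prior structure does not remove the obstacle. When the optimum is small relative to the noise, the same lower bound holds up to a constant in dimension two, even if the optimum is one of two known points (Theorem 2).

Third, we propose *Intermittent Inverted Regularization*, which applies an inverted penalty only in randomly chosen episodes. We bound its error for general smooth, strongly convex losses (Theorem 3). In an explicit large-sample regime, its worst-case error is smaller than that of every deterministic penalty in our class by a factor of order $\sqrt{L/\mu}$. No algorithm does better there by more than a constant (Theorem 4).

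The lower bounds do not exclude large gains on particular problems. They also do not cover batch-dependent regularizers such as output entropy.

## 2. Related Work

**Generalization of meta-learning.** Fallah et al. [3] proved a generalization bound of order $G^2(1+\alpha LK)/(\mu N)$ for strongly convex MAML. Wang et al. [1], the closest work to ours, extended that analysis to the inner-level L2-Norm. Other stability analyses treat episodic training [4], uniform meta-stability [5] and the form of the inner process [6]. These works analyze given algorithms. We know of no earlier lower bound that holds for all inner-level weight penalties at once.

**Meta-Regularization.** Bernacchia [7] showed that negative inner learning rates can be optimal during training. Tseng et al. [8] randomized the inner gradients by dropout. The principle that injected noise acts as a penalty is classical [9]. We use it to separate randomized from deterministic inner-level penalties.

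**Shrinkage and stability.** The optimality of linear shrinkage over high-dimensional balls goes back to Pinsker [10]. Dicker [11] compares scalar shrinkage with ridge regression. Pathak and Ma [12] compare thresholded least squares with the Lasso under ill-conditioned designs. Our estimator is defined by an implicit equation involving both the penalty and the unknown Hessian, which we analyze through proximal maps [13].

Our upper bound uses the second-moment argument of Feldman and Vondrák [14] and Hoeffding's blocking of U-statistics [16]. Stability of gradients is also used in [15].

## 3. Preliminary

We use the formulation of [1, 3]. There are $m$ tasks with distributions $p_i$ on $\mathcal Z$ and a loss $\ell(w,z)$, where $w\in\mathbb R^d$. Each task provides independent samples $\mathcal S_i^{\rm in}$ and $\mathcal S_i^{\rm out}$ of size $n\ge K$. Write $N=mn$.

Let $\hat{\mathcal L}(w,\mathcal D)$ be the mean loss on a batch $\mathcal D$ of size $K$. The adapted model and the population objective are

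$$U(w,\mathcal D)=w-\alpha\nabla\hat{\mathcal L}(w,\mathcal D),\qquad F(w)=\frac1m\sum_{i=1}^m\mathbb E_{\mathcal D\sim p_i^K,\,z\sim p_i}\,\ell(U(w,\mathcal D),z).$$

Let $\operatorname{avg}$ denote the uniform average over tasks $i$, size-$K$ subsets $\mathcal D\subset\mathcal S_i^{\rm in}$ and points $z\in\mathcal S_i^{\rm out}$. Plain MAML minimizes $\hat F(w)=\operatorname{avg}\ell(U(w,\mathcal D),z)$ over a closed convex set $\mathcal W$. The *test error* of an output $\hat w$ is

$$\mathbb E\,F(\hat w)-\min_{\mathcal W}F .$$

As in [1], regularization changes only the training objective. As in Section 5.3 there, we disregard optimization error, so $\hat w$ is an exact minimizer of that objective.

## 4. Method

### 4.1. Inner-level Weight Penalties

Adding a penalty $R(w)$ to the inner loss gives the training objective

$$\operatorname{avg}\,\ell\big(U(w,\mathcal D)+g,\;z\big),\qquad g=-\alpha\nabla R(w).\tag{1}$$

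We call $R:\mathbb R^d\to\mathbb R$ **admissible** if $\psi(w)=\|w\|^2/4-\alpha R(w)$ is convex. For $R=\frac\delta2\|w\|^2$ this means $\delta\le1/(2\alpha)$, which covers the range in [1]. Every negated convex function is admissible at every strength. The penalty may depend on $d$, $N$ and all parameters of the problem class, but not on the data.

To include nonsmooth penalties, put $\Gamma(w)=\partial\psi(w)-w/2$ and minimize (1) over $w\in\mathcal W$ and $g\in\Gamma(w)$. For differentiable $R$ this changes nothing.

### 4.2. Intermittent Inverted Regularization

Let $C$ be the ball of radius $B$ about the origin, let $\Pi$ be the projection onto $C$, and put $v(w)=w-\Pi w$. In each episode, with probability $\varepsilon$, we add the inverted penalty

$$R_\varepsilon(w)=-\frac{\operatorname{dist}(w,C)^2}{2\alpha\varepsilon}.$$

Otherwise we add nothing. The training objective is

$$\hat F_\varepsilon(w)=(1-\varepsilon)\hat F(w)+\varepsilon\operatorname{avg}\,\ell\big(U(w,\mathcal D)+v(w)/\varepsilon,\;z\big).\tag{2}$$

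**Intuition for Randomizing the Penalty.** The outer-level can compensate for a deterministic displacement $g$ by moving $w$. On quadratic tasks with a common Hessian it does so exactly. The resulting shrinkage is almost blind to curvature, so it treats noisy flat directions and well-estimated steep directions alike. A random displacement cannot be compensated in every episode. Its variance remains in the objective and acts as a constraint.

### 4.3. Application to MAML

Algorithm 1 is stochastic gradient descent on (2). Our guarantees concern the minimizers of (2); we do not prove that the iterates converge to them.

> **Algorithm 1** Intermittent Inverted MAML
>
> **Require:** datasets, radius $B$, probability $\varepsilon$, step sizes $\alpha$ and $\beta_t$.
>
> For $t=0,\dots,T-1$:
> 1. Sample a task, a support batch $\mathcal D^{\rm in}$, a query batch $\mathcal D^{\rm out}$ and $\chi\sim\mathrm{Bernoulli}(\varepsilon)$.
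> 2. (Inner-level) Set $w'=w^t-\alpha\nabla\big(\hat{\mathcal L}(\cdot,\mathcal D^{\rm in})+\chi R_\varepsilon\big)(w^t)$.
> 3. (Outer-level) Let $w^{t+1}$ be the projection of $w^t-\beta_t\nabla_{w^t}\hat{\mathcal L}(w',\mathcal D^{\rm out})$ onto $\mathcal W$.

## 5. Theoretical Analysis

Throughout, $0<\mu\le L$, $\kappa=L/\mu$, $0<\alpha\le1/(3L)$, and $B,\sigma,G>0$. All proofs are in the Appendix.

**Assumption 1 (general tasks).** *For every $z$, the function $\ell(\cdot,z)$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, with a $\rho$-Lipschitz Hessian. Its gradient has norm at most $G$ on $\mathcal W$ and at all points $U(w,\mathcal D)$ with $w\in\mathcal W$. Moreover $\alpha\rho G\le\mu/4$, $C\subset\mathcal W$, and the minimizer $w^*$ of $F$ over $\mathcal W$ lies in $C$.*

The conditions on $\ell$ are those of [1], whose restriction on $\alpha\rho G$ implies ours. We localize the gradient bound, as [3] does, because a strongly convex function has unbounded gradient on $\mathbb R^d$.

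**Assumption 2 (quadratic tasks).** *Here $z=(H,y)$ and $\ell(w,z)=\frac12\|w-y\|_H^2$, where $\|x\|_H^2=x^\top Hx$. The matrix $H$ is common to all samples and satisfies $\mu I\preceq H\preceq LI$. In task $i$, $y$ has mean $\theta_i$, and the gradient noise $\xi=H(y-\theta_i)$ satisfies $\mathbb E\|\xi\|^2\le\sigma^2$. The average $\theta=\frac1m\sum_i\theta_i$ has norm at most $B$.*

We write $\mathcal Q_d$ for this class in dimension $d$. Its optimal initialization is $\theta$. All our examples can be made non-atomic, as [1, 3] require, by appending an unused uniform coordinate to $z$.

We call $\mathcal W$ **large** if it contains the ball of radius $(1+\sqrt\kappa)B$ about the origin. This includes $\mathcal W=\mathbb R^d$, which corresponds to the unprojected update of [1].

### 5.1. The Best Weight Penalty

Define

$$V_1=\frac{\sigma^2(1+\alpha^2\mu^2)}{2\mu N},\qquad V_0=\frac{L(1-\alpha L)^2B^2}{2},\qquad \omega=\frac{\alpha(L-\mu)}{1-\alpha\mu}\in\Big[0,\frac13\Big],$$

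$$V(t)=V_1t^2+V_0\Big(\frac{1-t}{1-\omega t}\Big)^2,\qquad V_*=\min_{0\le t\le1}V(t).$$

**Theorem 1 (exact minimax error).**

*(a) Let $d\ge2$, $\mathcal W=\mathbb R^d$ and $\delta\le0$. The worst-case test error of $R=\frac\delta2\|w\|^2$ over $\mathcal Q_d$ equals $V(t)$, where $t=(1-\alpha\mu)/(1-\alpha\mu-\alpha\delta)$.*

*(b) Fix all parameters except $d$. There is a sequence $o_d\to0$ such that, for every admissible $R$ on $\mathbb R^d$ and every large $\mathcal W$, some problem in $\mathcal Q_d$ has test error at least $V_*-o_d$.*

*Consequently, for $\mathcal W=\mathbb R^d$,*

$$\lim_{d\to\infty}\ \inf_{R\text{ admissible}}\ \sup_{\mathcal Q_d}\ \text{test error}=V_* .$$

Since $V'(0)<0<V'(1)$, the minimum is attained at some $t\in(0,1)$, that is, at some $\delta<0$. Thus the inverted L2-Norm is optimal among all admissible penalties, including the constant.

The value $V_1=V(1)$ is the worst-case error of plain MAML. The value $V_0=V(0)$ is the worst-case error of returning the zero vector. Since $1-\omega t\le1$,

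$$V_*\ \ge\ \min_t\big[V_1t^2+V_0(1-t)^2\big]=\frac{V_0V_1}{V_0+V_1}\ \ge\ \frac12\min\{V_0,V_1\}.$$

The gain over the better baseline is therefore at most two. This factor is approached when $V_0=V_1$ and $\omega\to0$.

### 5.2. Structured Optima

One might hope to do better when the optimum is known to be sparse, for example with the inverted L1-Norm. The next result rules this out for small optima, up to a constant.

**Theorem 2 (two known points).** *Let $d\ge2$ and $B\le\sigma/(2\mu\sqrt N)$, and let $e_1$ be any unit vector. There are two problems in $\mathcal Q_d$, with optima $Be_1$ and $-Be_1$, with the following property. For every admissible $R$ and every large $\mathcal W$, one of them has test error at least $\min\{V_0,V_1\}/2000$.*

The two problems are fixed before the penalty, so the penalty may be designed with full knowledge of both.

### 5.3. Test Error of the Intermittent Penalty

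**Theorem 3 (test error bound).** *Let $\hat w$ minimize (2) over $\mathcal W\supset C$, with $0<\varepsilon\le1/4$.*

*(a) Under Assumption 2, the test error is at most*

$$\frac{5\sigma B}{\sqrt N}+\frac{9\varepsilon\sigma^2}{\mu N}.$$

*(b) Under Assumption 1, the test error is at most*

$$\frac{5GB}{\sqrt N}+\frac{270K\kappa\,GB}{N}+\frac{9G^2\sqrt\varepsilon}{\mu}.$$

Both bounds are dimension-free, and their first terms involve neither $\mu$ nor $K$. At the scale $B=\sigma/\sqrt{\mu LN}$, where $V_0$ and $V_1$ are comparable, the choice $\varepsilon\asymp\kappa^{-1/2}$ balances the terms in (a). Part (b) needs a much smaller $\varepsilon$. We do not claim that either dependence on $\varepsilon$ is sharp.

### 5.4. Separation

**Theorem 4 (deterministic versus randomized penalties).** *Let $d\ge2$, $\kappa\ge16$, $N\ge144K^2\kappa^2$ and $B=G/\sqrt{\mu LN}$. Let $\mathcal W$ be the ball of radius $(1+\sqrt\kappa)B$ about the origin. Over all problems satisfying Assumption 1, the worst-case test error is*

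1. *at least $\dfrac{G^2}{16000\,\mu N}$ for every admissible penalty;*
2. *at most $\dfrac{37\,G^2}{\sqrt{\mu L}\,N}$ for the intermittent penalty with $\varepsilon=1/(\kappa N^2)$;*
3. *at least $\dfrac{G^2}{1152\sqrt{\mu L}\,N}$ for every algorithm.*

In this regime, no deterministic admissible penalty improves the order $G^2/(\mu N)$ found in [1, 3] for fixed $K$. Randomization improves it by the factor $\sqrt\kappa$, and no larger order of improvement is possible.

The obstruction is specific to the inner-level. On quadratic tasks, the ordinary outer-level L2-Norm of [1] also avoids it (Appendix A.3).

## 6. Conclusion

We studied the reach of inner-level weight penalties in one-step MAML trained to optimality. On high-dimensional quadratic tasks with a common Hessian, the inverted L2-Norm is the best admissible penalty in the worst case, and it gains at most a factor of two over the better trivial baseline. In the regime of Theorem 4, applying an inverted penalty at random gains a factor of order $\sqrt\kappa$ and is minimax optimal. The corresponding questions for several inner steps and for entropy regularization remain open.

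## References

[1] L. Wang, S. Zhou, S. Zhang, X. Chu, H. Chang, W. Zhu. Improving generalization of meta-learning with inverted regularization at inner-level. *CVPR*, 2023.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

[3] A. Fallah, A. Mokhtari, A. Ozdaglar. Generalization of model-agnostic meta-learning algorithms: Recurring and unseen tasks. *NeurIPS*, 2021.

[4] J. Guan, Y. Liu, Z. Lu. Fine-grained analysis of stability and generalization for modern meta learning algorithms. *NeurIPS*, 2022.

[5] Y. Wang, R. Arora. On the stability and generalization of meta-learning. *NeurIPS*, 2024.

[6] W. Ding et al. On the stability and generalization of meta-learning: the impact of inner-levels. *NeurIPS*, 2025.

[7] A. Bernacchia. Meta-learning with negative learning rates. *ICLR*, 2021.

[8] H.-Y. Tseng et al. Regularizing meta-learning via gradient dropout. arXiv:2004.05859, 2020.

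[9] C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.

[10] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 1980.

[11] L. Dicker. Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952, 2011.

[12] R. Pathak, C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382, 2024.

[13] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

[14] V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

[15] B. Zhu, S. Li, M. Yi, Y. Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766, 2024.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

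[17] C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. *ICML*, 2019.

---

# Supplementary Material

## A. Theoretical Analysis

We write

$$a_h=1-\alpha h,\qquad \gamma=\alpha(L-\mu)\le\tfrac13,\qquad r_0^2=\frac{2V_1}{\mu}=\frac{\sigma^2(\mu^{-2}+\alpha^2)}{N}.$$

### A.1. Lemmas

The first lemma is the standard resolvent property [13].

**Lemma 1.** *Let $R$ be admissible and let $P\succeq\frac23I$ be symmetric. For $g\in\Gamma(w)$ and $g'\in\Gamma(w')$,*

$$\langle P(w-w')+g-g',\,w-w'\rangle\ge\tfrac16\|w-w'\|^2.\tag{3}$$

*For every $x$, the inclusion $x\in Pw+\Gamma(w)$ has a unique solution $w=J_P(x)$. The map $J_P$ is $6$-Lipschitz.*

*Proof.* The map $w\mapsto Pw+\Gamma(w)$ is the subdifferential of $\frac12w^\top(P-\frac12I)w+\psi(w)$. This function is $\frac16$-strongly convex, which gives (3). Subtracting $\langle x,w\rangle$ from it gives a function with a unique minimizer, namely $J_P(x)$. The Lipschitz bound follows from (3) and Cauchy–Schwarz. □

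Under Assumption 2, let $\xi^{\rm in}$ and $\xi^{\rm out}$ be the averages of the noise over all $N$ support samples and all $N$ query samples. Put

$$A=I-\alpha H,\qquad \eta=H^{-1}\xi^{\rm out}-\alpha\xi^{\rm in},\qquad X(w)=\tfrac12\|A(w-\theta)\|_H^2 .$$

**Lemma 2.** *Under Assumption 2, $F(w)-F(\theta)=X(w)$. Up to a term independent of $(w,g)$, the objective (1) equals*

$$\tfrac12\|A(w-\theta)+g-\eta\|_H^2.\tag{4}$$

*For admissible $R$, put $\tilde w=J_A(A\theta+\eta)$. If $\mathcal W=\mathbb R^d$, the output is $\tilde w$. If $\mathcal W$ is large, every output $\hat w$ satisfies $X(\hat w)\ge\min\{X(\tilde w),V_0\}$.*

*Proof.* In task $i$ we have $U(w,\mathcal D)-y=A(w-\theta_i)+\alpha\xi_{\mathcal D}-H^{-1}\xi$, where $\xi_{\mathcal D}$ is the mean noise in the batch. The population mean of this vector, taken also over tasks, is $A(w-\theta)$. Its empirical mean is $A(w-\theta)-\eta$. Its deviations from either mean do not depend on $w$. The bias–variance identity now gives the first two claims.

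By Lemma 1, the pairs $(w,g)$ with $g\in\Gamma(w)$ are parametrized by $x'=Aw+g\in\mathbb R^d$, with $w=J_A(x')$. Training therefore minimizes $\|x'-(A\theta+\eta)\|_H$ over the nonempty closed set $J_A^{-1}(\mathcal W)$.

If $\hat w$ is interior to $\mathcal W$, the minimizing $x'$ is interior to this set. Then $x'=A\theta+\eta$ and $\hat w=\tilde w$. Otherwise $\|\hat w-\theta\|\ge\sqrt\kappa B$, so $X(\hat w)\ge\frac12\mu a_L^2\kappa B^2=V_0$. □

The convexity and smoothness statements in the next lemma are as in [17, 1].

**Lemma 3.** *Under Assumption 1, the function $f(w)=\ell(U(w,\mathcal D),z)$ is $G$-Lipschitz, $\frac54L$-smooth and $\frac\mu6$-strongly convex on $\mathcal W$. Replacing one point of $\mathcal D$ changes $\nabla f(w)$ by at most $G/K$.*

*Proof.* We have $\nabla f=(I-\alpha\nabla^2\hat{\mathcal L})\nabla\ell(U,z)$. This has norm at most $G$ and Lipschitz constant at most $L+\alpha\rho G\le\frac54L$.

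Next, $\|U(w')-U(w)\|\ge\frac23\|w'-w\|$, and the first-order Taylor remainder of $U$ has norm at most $\frac12\alpha\rho\|w'-w\|^2$. Strong convexity of $\ell$ gives

$$f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\ge\tfrac12\big(\tfrac49\mu-\alpha\rho G\big)\|w'-w\|^2\ge\tfrac\mu{12}\|w'-w\|^2.$$

Replacing a support point changes $\nabla^2\hat{\mathcal L}$ by at most $L/K$ and $U$ by at most $2\alpha G/K$. Hence $\nabla f$ changes by at most $3\alpha LG/K\le G/K$. □

**Lemma 4** (vector form of the argument in [14]). *Let $Z_1,\dots,Z_M$ be independent. Let $h_j(w,Z_j)\in\mathbb R^d$ be $\Lambda$-Lipschitz in $w\in C$, with mean zero and second moment at most $s^2$ for each fixed $w$. Suppose $w(Z)\in C$ moves by at most $c$ when one $Z_j$ is replaced. Then*

$$\Big\|\frac1M\sum_jh_j(w(Z),Z_j)\Big\|_{L^2}\le\frac s{\sqrt M}+3\Lambda c .$$

*Proof.* Let $Y_j=h_j(w(Z),Z_j)$, and let $\mathbb E_j$ integrate out $Z_j$. Freezing $Z_j$ inside $w(Z)$ changes $Y_j$ by at most $\Lambda c$. The resulting variable has zero $\mathbb E_j$-mean and $L^2$ norm at most $s$. Thus $\|\mathbb E_jY_j\|\le\Lambda c$, and $Y_j'=(I-\mathbb E_j)Y_j$ has $L^2$ norm at most $s+\Lambda c$.

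The operators $I-\mathbb E_j$ are commuting orthogonal projections on $L^2$. For $i\ne j$ we have $\|(I-\mathbb E_j)Y_i\|\le\Lambda c$, so

$$\mathbb E\langle Y_i',Y_j'\rangle=\mathbb E\big\langle(I-\mathbb E_j)Y_i',\,(I-\mathbb E_i)Y_j'\big\rangle\le\Lambda^2c^2.$$

Therefore $\|\frac1M\sum_jY_j'\|_{L^2}\le(s+\Lambda c)/\sqrt M+\Lambda c$. Adding back the terms $\mathbb E_jY_j$ proves the claim. □

### A.2. Main Results

#### A.2.1 The Best Weight Penalty

**Proof of Theorem 1(a).** Put $c=-\alpha\delta\ge0$, so that $g=cw$. Lemma 2 gives $\tilde w-\theta=(A+cI)^{-1}(\eta-c\theta)$.

The vectors $\xi^{\rm in}$ and $\xi^{\rm out}$ are independent and centered. They have the same covariance $\Sigma/N$, where $\operatorname{tr}\Sigma\le\sigma^2$. Take an eigenbasis of $H$ with eigenvalues $h_j$, and let $\theta^{(j)}$ be the coordinates of $\theta$. The test error is

$$\frac12\sum_j\left[\Big(\frac{a_{h_j}}{a_{h_j}+c}\Big)^2\Big(\frac1{h_j}+\alpha^2h_j\Big)\frac{\Sigma_{jj}}N+h_ja_{h_j}^2\Big(\frac c{a_{h_j}+c}\Big)^2(\theta^{(j)})^2\right].$$

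For $\alpha h\le\frac13$, both factors multiplying $\Sigma_{jj}/N$ are nonincreasing in $h$. Both $ha_h^2$ and $c/(a_h+c)$ are nondecreasing. So the supremum is attained by placing all the noise at eigenvalue $\mu$ and all of $\theta$ at eigenvalue $L$.

With $t=a_\mu/(a_\mu+c)$ we have $c/(a_L+c)=(1-t)/(1-\omega t)$. The supremum is therefore $V(t)$. The same monotonicity shows that $\sup X(0)=V_0$. □

**Proof of Theorem 1(b).** All constants below are independent of $d$ and $R$. Let $d\ge3$.

*Step 1: a random problem.* Draw a uniform unit vector $u$. Give all tasks

$$H=\mu I+(L-\mu)uu^\top,\qquad\theta_i=Bu,$$

with noise uniform on the sphere of radius $\sigma$ in $u^\perp$. By Lemma 2, it suffices to prove $\mathbb E\min\{X(\tilde w),V_0\}\ge V_*-o(1)$, where the expectation includes $u$.

By rotation invariance $\eta=re$, where $(u,e)$ is a uniform orthonormal pair independent of $r=\|\eta\|$. We have $r\le\bar r:=\sigma(\mu^{-1}+\alpha)$ and $\mathbb Er^2=r_0^2$. Inner products of distinct noise vectors are centered and uncorrelated, with variance $\sigma^4/(d-1)$. Expanding $r^2$ gives $\operatorname{Var}(r^2)\le2r_0^4/(d-1)$. Hence $r\to r_0$ in probability.

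*Step 2: a map independent of the problem.* Let $J=J_{a_\mu I}$, $s=\langle u,\tilde w\rangle$ and $p=\langle e,\tilde w\rangle$. Since $A=a_\mu I-\gamma uu^\top$, the equation defining $\tilde w$ becomes

$$\tilde w=J(re+\tilde\tau u),\qquad\tilde\tau=a_LB+\gamma s.\tag{5}$$

Let $\mathcal E$ be the event $X(\tilde w)<V_0$. Off $\mathcal E$ we have $\min\{X(\tilde w),V_0\}=V_0\ge V_*$, so we may assume that $\mathcal E$ is nonempty.

On $\mathcal E$ we have $\|\tilde w\|\le B':=(1+\sqrt\kappa)B$ and $|\tilde\tau|\le T:=B+B'$. Applying (5) at one outcome in $\mathcal E$, and using that $J$ is $6$-Lipschitz, gives the deterministic bound

$$\|J(x)\|\le C_1:=B'+12(\bar r+T)\quad\text{whenever }\|x\|\le\bar r+T.$$

*Step 3: the map cannot separate signal from noise.* For $|\tau|\le T$ define

$$q(\tau)=\langle ru-\tau e,\;J(re+\tau u)\rangle .$$

Fix $\tau$, and condition on $r$ and $x=re+\tau u$. Then $ru-\tau e$ is uniform on the sphere of radius $\|x\|$ in $x^\perp$. Hence

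$$\mathbb E\,q(\tau)^2\le\frac{(\bar r+T)^2C_1^2}{d-1}.$$

The function $q$ is Lipschitz with constant $C_1+6(\bar r+T)$. A uniform grid of $k$ points therefore gives $\mathbb E\sup_\tau|q(\tau)|=O(1/k+\sqrt{k/d})$. Taking $k=\lceil d^{1/3}\rceil$ makes this $O(d^{-1/3})$.

By (5), on $\mathcal E$ the quantity

$$\zeta(s,p):=r_0s-(a_LB+\gamma s)p$$

equals $q(\tilde\tau)+(r_0-r)s$. So for every $\zeta_0>0$, the probability of $\mathcal E\cap\{|\zeta(s,p)|>\zeta_0\}$ tends to zero, uniformly in $R$.

*Step 4: a problem in two variables.* We have

$$X(\tilde w)\ge\Phi(s,p):=\tfrac12La_L^2(s-B)^2+\tfrac12\mu a_\mu^2p^2.$$

Suppose that $\zeta(s,p)=0$, and put $t=a_\mu p/r_0$. Then $s(1-\omega t)=(1-\omega)Bt$. This forces $\omega t\ne1$ and $s-B=B(t-1)/(1-\omega t)$. Hence $\Phi(s,p)=V(t)$.

For $t<0$ we have $V(t)\ge V_0$, and for $t>1$ we have $V(t)\ge V_1$. So $\Phi\ge V_*$ wherever $\zeta=0$.

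By compactness of $[-B',B']^2$, for every $\iota>0$ there is $\zeta_0>0$ such that $|\zeta|\le\zeta_0$ implies $\Phi\ge V_*-\iota$ on this square. By Step 3, $\min\{X(\tilde w),V_0\}\ge V_*-\iota$ with probability tending to one, uniformly in $R$. Since $X\ge0$ and $\iota$ is arbitrary, the claim follows. □

#### A.2.2 Structured Optima

**Proof of Theorem 2.** Choose a unit vector $e_2\perp e_1$ and $\phi\in(0,\pi/2]$ with $\sin\phi=2B/r_0$. Define the orthonormal pairs

$$u_\pm=\cos\phi\,e_1\pm\sin\phi\,e_2,\qquad f_\pm=\mp\sin\phi\,e_1+\cos\phi\,e_2.$$

In problem $\pm$, all tasks have Hessian $\mu I+(L-\mu)u_\pm u_\pm^\top$ and mean $\theta_\pm=\pm Be_1$. The noise is $\sigma f_\pm$ times a uniform random sign.

Use the same signs in both problems. Then $\eta_\pm=\nu f_\pm$, where $\nu$ is a weighted sum of independent signs with $\mathbb E\nu^2=r_0^2$ and $\mathbb E\nu^4\le3r_0^4$. The Paley–Zygmund inequality and symmetry give $\Pr(\nu\ge r_0/2)\ge3/32$. We work on this event, where $\nu\sin\phi\ge B$.

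Let $x_\pm=\tilde w_\pm-\theta_\pm$, and let $\Delta=\tilde w_+-\tilde w_-=2Be_1+x_+-x_-$. We have $A_\pm x_\pm+g_\pm=\nu f_\pm$ for some $g_\pm\in\Gamma(\tilde w_\pm)$.

Write $A_\pm=\bar A\mp\gamma\sin\phi\cos\phi\,S$, where $S=e_1e_2^\top+e_2e_1^\top$. Then $\bar A\succeq\frac23I$ and $\bar Ae_1=\bar ae_1$ for some $\bar a\le1$. Subtracting the two equations gives

$$\bar A\Delta+g_+-g_-=2(\bar aB-\nu\sin\phi)\,e_1+\gamma\sin\phi\cos\phi\,S(x_++x_-).$$

The scalar $\bar aB-\nu\sin\phi$ is nonpositive. If $\langle\Delta,e_1\rangle>0$, take the inner product with $\Delta$ and apply (3). This gives $\frac16\|\Delta\|\le\frac13\sin\phi\,\|x_++x_-\|$. In either case,

$$\langle\Delta,e_1\rangle\le2\sin\phi\,(\|x_+\|+\|x_-\|).$$

Decompose $x_\pm=s_\pm u_\pm+y_\pm$ with $y_\pm\perp u_\pm$. Then $\|x_\pm\|\le|s_\pm|+\|y_\pm\|$ and $|\langle x_\pm,e_1\rangle|\le|s_\pm|+\sin\phi\,\|y_\pm\|$. Consequently

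$$2B=\langle\Delta-x_++x_-,\,e_1\rangle\le3\sum_\pm\big(|s_\pm|+\sin\phi\,\|y_\pm\|\big).$$

For one of the two problems, $|s|+\sin\phi\,\|y\|\ge B/3$. For that problem, Cauchy–Schwarz and $a_L^2\ge4/9$ give

$$X(\tilde w)\ge\frac{a_L^2}2\big(Ls^2+\mu\|y\|^2\big)\ge\frac{a_L^2B^2/18}{1/L+\sin^2\phi/\mu}\ge\frac{1/9}{1/V_0+9/V_1}\ge\frac{\min\{V_0,V_1\}}{90}.$$

By Lemma 2, the two test errors sum to at least $\frac3{32}\cdot\frac1{90}\min\{V_0,V_1\}$. One of them is at least $\min\{V_0,V_1\}/1920$. □

#### A.2.3 The Intermittent Penalty

**Proof of Theorem 3(a).** Write $x=A(w-\theta)$ and $v=v(w)$. By (4), up to an additive constant,

$$2\hat F_\varepsilon(w)=\|x+v-\eta\|_H^2+(\varepsilon^{-1}-1)\|v\|_H^2 .$$

Compare $w=\hat w$ with $w=\theta$, where $x=v=0$. Since $\|x\|\le2B+\|v\|$, at $\hat w$ we obtain

$$\|x+v\|_H^2+(\varepsilon^{-1}-1)\|v\|_H^2\le2\langle H\eta,x+v\rangle\le4\|H\eta\|(B+\|v\|).$$

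Now use $\frac12\|x\|_H^2\le\|x+v\|_H^2+\|v\|_H^2$ and $\varepsilon^{-1}-2\ge1/(2\varepsilon)$. This gives

$$X(\hat w)\le4B\|H\eta\|+4\|H\eta\|\|v\|-\frac{\mu}{2\varepsilon}\|v\|^2\le4B\|H\eta\|+\frac{8\varepsilon}\mu\|H\eta\|^2.$$

Finally, $\mathbb E\|H\eta\|^2\le(1+\alpha^2L^2)\sigma^2/N\le10\sigma^2/(9N)$. Taking expectations proves the bound. □

**Proof of Theorem 3(b).** Let $w_C$ minimize $\hat F$ over $C$.

*Step 1: $\hat w$ is close to $w_C$.* Let $v=v(\hat w)$. Strong convexity of $\ell$ gives

$$\ell(U+v/\varepsilon,z)\ge\ell(U,z)-\frac{G\|v\|}\varepsilon+\frac{\mu\|v\|^2}{2\varepsilon^2}.$$

The function $\hat F$ is $G$-Lipschitz on $\mathcal W$, and $\hat F_\varepsilon=\hat F$ on $C$. Hence

$$\hat F(w_C)\ge\hat F_\varepsilon(\hat w)\ge\hat F(\Pi\hat w)-2G\|v\|+\frac{\mu\|v\|^2}{2\varepsilon}.$$

Since $\hat F(\Pi\hat w)\ge\hat F(w_C)$, we get $\|v\|\le4G\varepsilon/\mu$. The same display gives $\hat F(\Pi\hat w)-\hat F(w_C)\le2G^2\varepsilon/\mu$. By Lemma 3, $\|\Pi\hat w-w_C\|\le5G\sqrt\varepsilon/\mu$. Since $F$ is $G$-Lipschitz,

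$$F(\hat w)\le F(w_C)+9G^2\sqrt\varepsilon/\mu.\tag{6}$$

*Step 2: stability of $w_C$.* Replacing a query point changes $\nabla\hat F$ by at most $2G/N$, uniformly on $C$. A support point occurs in a fraction $K/N$ of the terms of $\hat F$. By Lemma 3, replacing it changes $\nabla\hat F$ by at most $G/N$.

By $\frac\mu6$-strong convexity, replacing $K$ support points and $K$ query points moves $w_C$ by at most

$$c=\frac{18KG}{\mu N}.$$

The same bound holds for $w_t=w^*+t(w_C-w^*)\in C$, for each $t\in[0,1]$.

*Step 3: the gradient gap at $w_t$.* Fix an ordering of each sample. In each task, form $\lfloor n/K\rfloor$ disjoint blocks, each consisting of $K$ support points $\mathcal D_j$ and $K$ query points $\mathcal D_j'$. This gives $M\ge N/(2K)$ independent blocks $Z_j$.

Let $h_j(w,Z_j)$ be $\nabla_w\hat{\mathcal L}(U(w,\mathcal D_j),\mathcal D_j')$ minus its expectation at fixed $w$. By Lemma 3, it is Lipschitz with constant $\Lambda=5L/2$. By the Efron–Stein inequality, its second moment is at most

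$$s^2=\frac12\Big[K\Big(\frac{2G}K\Big)^2+K\Big(\frac GK\Big)^2\Big]=\frac{5G^2}{2K}.$$

Averaging $\frac1M\sum_jh_j(w,Z_j)$ over all orderings gives $\nabla\hat F(w)-\nabla F(w)$ for every $w$. Apply Lemma 4 to each ordering, conditionally on the points left out of the blocks. The triangle inequality yields

$$\mathbb E\|\nabla\hat F(w_t)-\nabla F(w_t)\|\le\frac{\sqrt5\,G}{\sqrt N}+\frac{135K\kappa G}N.\tag{7}$$

*Step 4: conclusion.* Since $\hat F(w_C)\le\hat F(w^*)$ and $\|w_C-w^*\|\le2B$,

$$F(w_C)-F(w^*)\le(F-\hat F)(w_C)-(F-\hat F)(w^*)\le2B\int_0^1\|\nabla F(w_t)-\nabla\hat F(w_t)\|\,dt.$$

Take expectations and apply (7) and (6). □

#### A.2.4 Separation

**Proof of Theorem 4.**

*Part 1.* Take the two problems of Theorem 2 with $\sigma=G/2$, and let $\mathcal Z$ be the support of their data. They have $\rho=0$. Their gradients on $\mathcal W$ have norm at most

$$L(2+\sqrt\kappa)B+\sigma\le\frac{3\kappa G}{\sqrt N}+\frac G2\le\frac{3G}4.$$

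At adapted points this bound grows by a factor of at most $1+\alpha L\le\frac43$. So Assumption 1 holds.

The condition $\kappa\ge16$ gives $B\le\sigma/(2\mu\sqrt N)$. Moreover $V_1\ge G^2/(8\mu N)$ and $V_0\ge2G^2/(9\mu N)$. Theorem 2 now gives the claim.

*Part 2.* We have $GB/\sqrt N=G^2/(\sqrt{\mu L}\,N)$. The three terms of Theorem 3(b) are at most $5$, $22.5$ and $9$ times this quantity.

*Part 3.* We use Le Cam's two-point method. Put $h=\sqrt{\mu L}$, $H=hI$ and $y=\frac G{2h}\chi e_1$. Here $\chi\in\{-1,1\}$ has mean $b$ in all tasks of one problem and mean $-b$ in all tasks of the other, with $b=1/(4\sqrt N)$. The optima are $\pm\frac B8e_1$, and Assumption 1 holds as in Part 1.

The Kullback–Leibler divergence between the laws of the $2N$ samples is

$$2Nb\log\frac{1+b}{1-b}\le\frac{4Nb^2}{1-b}\le\frac13.$$

By Pinsker's inequality, their total variation distance is below $\frac12$. So for any algorithm there is one of the two problems on which $\langle\hat w,\theta\rangle\le0$ with probability at least $\frac14$. The test error on that problem is at least

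$$\frac14\cdot\frac12\,h\cdot\frac49\Big(\frac B8\Big)^2=\frac{G^2}{1152\sqrt{\mu L}\,N}.\qquad\square$$

### A.3. Further Analysis

We verify the remark on outer-level regularization in Section 5.4 by the standard ridge calculation. Take Assumption 2 with $\mathcal W=\mathbb R^d$ and no inner penalty. Add $\frac\lambda2\|U(w,\mathcal D)\|^2$ to the outer loss, as in [1].

As in Lemma 2, the objective depends on $w$ only through $\operatorname{avg}U=\theta+A(w-\theta)+\alpha\xi^{\rm in}$. Its minimizer satisfies

$$A(\hat w-\theta)=(H+\lambda I)^{-1}(\xi^{\rm out}-\lambda\theta)-\alpha\xi^{\rm in}.$$

Since $h/(h+\lambda)^2\le1/(4\lambda)$ for all $h>0$, the test error is at most

$$\frac{\lambda B^2}8+\frac{\sigma^2}{8\lambda N}+\frac{\alpha^2L\sigma^2}{2N}.$$

At $B=\sigma/\sqrt{\mu LN}$ and $\lambda=\sqrt{\mu L}$, this is $O(\sigma^2/(\sqrt{\mu L}\,N))$. At the same scale, the minimax error $V_*$ of inner-level weight penalties is of order $\sigma^2/(\mu N)$.
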